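# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR STATIONARY NAVIER-STOKES CONTROL WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De los Reyes and Tröltzsch proved local superlinear convergence of a semi-smooth Newton method for the distributed control of the stationary Navier-Stokes equations under mixed control-state constraints. We give a short, self-contained proof of their theorem. We assume that the linearized state operator is coercive at the stationary point, that a strong second order condition holds there, and that the initial guess is nearby and satisfies the linear relation between control, adjoint state and multiplier. Their smallness condition on the adjoint state is not needed. Once the control is eliminated, the Newton operator is symmetric, and two choices of test functions bound its inverse. Brief proofs of the first and second order optimality conditions are included.

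**Key words.** Optimal control, Navier-Stokes equations, mixed control-state constraints, semi-smooth Newton methods.

**AMS subject classifications.** 49K20, 49M15, 76D05, 65J15.

## 1. Introduction

The subject of this note is the control problem

$$
\begin{cases}
\min\ J(y,u)=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\alpha2\int_\Omega|u|^2\,dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u\\
\operatorname{div}y=0\\
y|_\Gamma=g\\
a\le\varepsilon u+y\le b\ \text{ a.e.,}
\end{cases}\tag{1.1}
$$

with $\nu,\alpha,\varepsilon>0$. The last line is a Lavrentiev regularization of a pointwise state constraint (cf. [9]). De los Reyes and Tröltzsch [4] derived first and second order optimality conditions for (1.1) and used them to analyze a semi-smooth Newton method. Their main result [4, Theorem 5.5] is the local superlinear convergence of that method.

The proof in [4] has two parts. Each step is shown to be solvable by means of an auxiliary quadratic control problem. The error is then bounded by a separate chain of energy estimates, which requires the adjoint state to satisfy

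$$
\|\lambda^*\|_V<\frac{\alpha^{1/2}}{4\varepsilon}\,(\nu-\mathcal M(y^*))\,\frac{\varepsilon(\alpha+\varepsilon^2)-\alpha}{\varepsilon^{1/2}(\alpha+\varepsilon^2)^{1/2}+\alpha^{1/2}},\tag{1.2}
$$

in the notation of Section 2. For $\varepsilon<1$, this can hold only if $\alpha<\varepsilon^3/(1-\varepsilon)$. It therefore fails whenever $\alpha$ is fixed and $\varepsilon$ is small.

The general theory of semi-smooth Newton methods in function space goes back to Hintermüller, Ito and Kunisch [6] and to Ulbrich (see [13]). The latter also obtains invertibility of the Newton operator from coercivity on the directions that vanish on the strongly active set. Schiela [11] simplified the analysis by working with state and adjoint state and estimating the remainder through Hölder's inequality. Symmetric Newton equations are used for convex problems in [8, 14]. Closest to the present problem are [7], on Lavrentiev-regularized nonlinear elliptic control, and [5], on a Moreau-Yosida regularization for the Navier-Stokes equations.

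We borrow these ideas, as well as the kernel argument for saddle point problems [2]. Our contribution is to combine them for (1.1) so that a single estimate, Lemma 5.3, gives both the solvability of each step and the error bound. Apart from basic properties of the convective term, the convergence proof uses only the Lax-Milgram theorem, Hölder's and Sobolev's inequalities, and the Neumann series. It needs neither (1.2) nor strict complementarity, and no result of [4] is invoked. The remaining hypotheses are the coercivity (2.3) of the linearized equation and the second order condition (4.1), both implied by those of [4]. The initial guess must be close to the solution and satisfy $\lambda^0=\alpha u^0+\varepsilon\mu^0$. This relation is implicit in [4], and a condition of this kind cannot be avoided (Remark 5.6). The radius of convergence may depend on $\varepsilon$.

Section 2 fixes the setting. Sections 3 and 4 recover the optimality conditions of [4] by short arguments of a standard type. Section 5 contains the convergence proof and takes only definitions from Sections 3 and 4.

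## 2. Problem statement and preliminaries

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$. The data are $z_d,a,b\in\mathbf L^2(\Omega)$ with $a\le b$, and $g\in\mathbf H^{1/2}(\Gamma)$ with zero total flux. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\mathbf L^2(\Omega)$.

Vector fields are identified with scalar functions on $\Omega\times\{1,\dots,d\}$. Inequalities, products and sets such as $\{\mu>0\}$ are therefore understood componentwise and up to null sets. The measure of such a set $B$ is $|B|$, and its indicator function is $\chi_B$.

Put $\mathbf H=\{y\in\mathbf H^1(\Omega):\operatorname{div}y=0\}$ and $V=\mathbf H\cap\mathbf H_0^1(\Omega)$, with $\|w\|_V=\|\nabla w\|$. The embedding $\mathbf H\subset\mathbf L^4(\Omega)$ is compact. The form $c(y,w,\phi)=((y\cdot\nabla)w,\phi)$ is bounded on $\mathbf H^3$, and $c(y,w,\phi)=-c(y,\phi,w)$ if $y\in\mathbf H$ and $w,\phi\in V$ (see [12]). A pair $(y,u)\in\mathbf H\times\mathbf L^2(\Omega)$ is *feasible* if $y|_\Gamma=g$, $a\le\varepsilon u+y\le b$ and

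$$
\nu(\nabla y,\nabla\phi)+c(y,y,\phi)=(u,\phi)\quad\text{for all }\phi\in V.\tag{2.1}
$$

Pressures do not appear in this formulation. They are recovered in the usual way from de Rham's theorem.

Throughout, $(y^*,u^*)$ is a fixed feasible pair and $v^*=\varepsilon u^*+y^*$. We set

$$
\ell(w,\phi)=\nu(\nabla w,\nabla\phi)+c(w,y^*,\phi)+c(y^*,w,\phi),\qquad \ell_\varepsilon(w,\phi)=\ell(w,\phi)+\tfrac1\varepsilon(w,\phi),\tag{2.2}
$$

and make the standing assumption

$$
\nu>\mathcal M(y^*):=\sup_{0\ne w\in V}\frac{|c(w,y^*,w)|}{\|w\|_V^2}.\tag{2.3}
$$

Then $\ell$ and $\ell_\varepsilon$ are coercive on $V$. The letter $C$ denotes constants that depend only on the data and on the fixed pair with its multipliers.

**Remark 2.1.** The hypothesis $u^*\in U$ of [4] implies (2.3). Indeed, it provides $\hat y\in\mathbf H$ with trace $g$ and $\mathcal M(\hat y)\le\nu/2$ such that $F=u^*+\nu\Delta\hat y-(\hat y\cdot\nabla)\hat y$ satisfies $4\mathcal N\|F\|_{V'}<\nu^2$. Here $\mathcal N$ is the norm of $c$ on $V^3$. Testing (2.1) with $y^*-\hat y$ gives $\|y^*-\hat y\|_V\le2\|F\|_{V'}/\nu$. Hence $\mathcal M(y^*)\le\nu/2+2\mathcal N\|F\|_{V'}/\nu<\nu$.

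## 3. First-order necessary optimality conditions

We call $(y^*,u^*)$ *locally optimal* if it minimizes $J$ among the feasible pairs with $\|u-u^*\|$ small. We call it *stationary* if there are $\lambda^*\in V$ and $\mu^*\in\mathbf L^2(\Omega)$ such that

$$
\ell(\phi,\lambda^*)=(z_d-y^*-\mu^*,\phi)\quad\text{for all }\phi\in V,\tag{3.1}
$$

$$
\lambda^*=\alpha u^*+\varepsilon\mu^*,\tag{3.2}
$$

$$
v^*=b\ \text{ on }\{\mu^*>0\},\qquad v^*=a\ \text{ on }\{\mu^*<0\}.\tag{3.3}
$$

With $\mu_b=\max(0,\mu^*)$ and $\mu_a=\max(0,-\mu^*)$, this is the optimality system of [4, Theorem 3.2]. From (3.1) and (3.2) we get, for all $(w,h)\in V\times\mathbf L^2(\Omega)$,

$$
J'(y^*,u^*)(w,h)=-(\mu^*,\varepsilon h+w)+(h,\lambda^*)-\ell(w,\lambda^*).\tag{3.4}
$$

**Theorem 3.1.** *A locally optimal pair that satisfies (2.3) is stationary.*

*Proof.* As in [4, 10], we take $v=\varepsilon u+y$ as the new control. Substitute $u=(v-y)/\varepsilon$ in (2.1). The derivative of the resulting equation with respect to $y\in y^*+V$ is the coercive form $\ell_\varepsilon$. The implicit function theorem thus gives a $C^1$ solution map $v\mapsto(y(v),u(v))$ near $v^*$. Its derivative $(w,h)$ at $v^*$ in a direction $\xi$ satisfies $\ell(w,\cdot)=(h,\cdot)$ on $V$ and $\varepsilon h+w=\xi$.

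Define $\lambda^*\in V$ by $\ell_\varepsilon(\cdot,\lambda^*)=(z_d-y^*+\frac\alpha\varepsilon u^*,\cdot)$, and define $\mu^*$ by (3.2). Then (3.1) holds. By (3.4), the gradient of $v\mapsto J(y(v),u(v))$ at $v^*$ is $-\mu^*$. Hence $(\mu^*,v-v^*)\le0$ whenever $a\le v\le b$. Choosing $v=b$ on $\{\mu^*>0\}$ and $v=a$ elsewhere gives (3.3). □

## 4. Second order sufficient condition

Let $(y^*,u^*)$ be stationary. The Hessian in $(y,u)$ of the Lagrangian

$$
\mathcal L(y,u,\lambda)=J(y,u)+\nu(\nabla y,\nabla\lambda)+c(y,y,\lambda)-(u,\lambda)
$$

at $(y^*,u^*,\lambda^*)$ is the bounded symmetric form

$$
\mathcal L''[(w,h),(\phi,k)]=(w,\phi)+\alpha(h,k)+c(w,\phi,\lambda^*)+c(\phi,w,\lambda^*)
$$

on $V\times\mathbf L^2(\Omega)$. Let $\mathcal A^*=\{\mu^*\ne0\}$ and

$$
Z=\{(w,h)\in V\times\mathbf L^2(\Omega):\ \ell(w,\cdot)=(h,\cdot)\text{ on }V,\ \ \varepsilon h+w=0\text{ on }\mathcal A^*\}.
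$$

The critical cone $\mathcal K$ consists of those $(w,h)\in Z$ with $\varepsilon h+w\ge0$ on $\{v^*=a\}$ and $\varepsilon h+w\le0$ on $\{v^*=b\}$. It is contained in the cone of condition (SSC) in [4]. The next result therefore includes the quadratic growth proved in [4, Theorem 4.2]. The argument follows the pattern of [1, 3].

**Theorem 4.1.** *Let $(y^*,u^*)$ be stationary and satisfy (2.3). If $\mathcal L''(w,h)^2>0$ on $\mathcal K\setminus\{0\}$, then there is $\sigma>0$ such that $J(y,u)\ge J(y^*,u^*)+\sigma\|u-u^*\|^2$ for all feasible pairs with $\|u-u^*\|$ sufficiently small.*

*Proof.* Otherwise there are feasible pairs $(y_j,u_j)=(y^*,u^*)+t_j(w_j,h_j)$ with $\|h_j\|=1$, $t_j\downarrow0$ and $J(y_j,u_j)-J(y^*,u^*)\le t_j^2/j$. The state equation gives

$$
\ell(w_j,\cdot)+t_jc(w_j,w_j,\cdot)=(h_j,\cdot)\quad\text{on }V.
$$

Testing with $w_j$ shows that $w_j$ is bounded in $V$. Along a subsequence, $(w_j,h_j)\rightharpoonup(w,h)$ and $w_j\to w$ in $\mathbf L^4(\Omega)$, and the limit satisfies $\ell(w,\cdot)=(h,\cdot)$. With $\xi_j=\varepsilon h_j+w_j$, identity (3.4) yields

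$$
\frac{t_j^2}{j}\ \ge\ J(y_j,u_j)-J(y^*,u^*)=-t_j(\mu^*,\xi_j)+\frac{t_j^2}2\left(\|w_j\|^2+\alpha-2c(w_j,\lambda^*,w_j)\right).
$$

By feasibility, $\xi_j$ and its weak limit $\xi$ obey the sign conditions in $\mathcal K$. By (3.3), it follows that $\mu^*\xi_j\le0$ and $\mu^*\xi\le0$. Dividing the display by $t_j$ and passing to the limit gives $(\mu^*,\xi)\ge0$. Thus $\mu^*\xi=0$ and $(w,h)\in\mathcal K$.

Dividing by $t_j^2$ instead gives $\|w\|^2+\alpha+2c(w,w,\lambda^*)\le0$. Hence $w\ne0$, and $\mathcal L''(w,h)^2\le0$ because $\|h\|\le1$. This is a contradiction. □

For the Newton method we use a stronger condition: there is $\delta>0$ such that

$$
\mathcal L''(w,h)^2\ge\delta\|h\|^2\quad\text{for all }(w,h)\in Z.\tag{4.1}
$$

Condition $(\overline{SSC})$ of [4] requires this inequality on the space obtained by replacing $\mathcal A^*$ with $\{|\mu^*|\ge\tau\}$, for some $\tau>0$. That space contains $Z$, so $(\overline{SSC})$ implies (4.1).

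## 5. Semi-smooth Newton method

Put $\gamma=\alpha/\varepsilon^2$. The following is [4, Algorithm 5.2] in weak form.

**Algorithm 5.1.**

1. Choose $y^0\in\mathbf H$, $\lambda^0\in V$ and $u^0,\mu^0\in\mathbf L^2(\Omega)$ with $\lambda^0=\alpha u^0+\varepsilon\mu^0$, for instance $\mu^0=0$ and $u^0=\lambda^0/\alpha$.

2. For $n=0,1,\dots$, set $v^n=\varepsilon u^n+y^n$ and
$$
\mathcal A_b^n=\{\mu^n+\gamma(v^n-b)>0\},\qquad\mathcal A_a^n=\{\mu^n+\gamma(v^n-a)<0\}.
$$
The next iterate is the solution $(y,u,\lambda,\mu)\in\mathbf H\times\mathbf L^2(\Omega)\times V\times\mathbf L^2(\Omega)$, with $y|_\Gamma=g$ and $\lambda=\alpha u+\varepsilon\mu$, of
$$
\begin{aligned}
&\nu(\nabla y,\nabla\phi)+c(y^n,y,\phi)+c(y,y^n,\phi)-c(y^n,y^n,\phi)=(u,\phi),\\
&\nu(\nabla\lambda,\nabla\phi)+c(\phi,y^n,\lambda)+c(y^n,\phi,\lambda)\\
&\qquad+c(\phi,y-y^n,\lambda^n)+c(y-y^n,\phi,\lambda^n)=(z_d-y-\mu,\phi)
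\end{aligned}\tag{5.1}
$$
for all $\phi\in V$, together with
$$
\varepsilon u+y=b\text{ on }\mathcal A_b^n,\qquad\varepsilon u+y=a\text{ on }\mathcal A_a^n,\qquad\mu=0\text{ elsewhere.}\tag{5.2}
$$

We first eliminate the control through $u=(\lambda-\varepsilon\mu)/\alpha$. Let $X=V\times V$, and let $\|\cdot\|_1$ be the $\mathbf H^1\times\mathbf H^1$ norm. For $x=(y,\lambda)\in\mathbf H\times V$, define

$$
\Phi(x)=\tfrac12\|y-z_d\|^2-\tfrac1{2\alpha}\|\lambda\|^2+\nu(\nabla y,\nabla\lambda)+c(y,y,\lambda),\qquad Sx=y+\tfrac\varepsilon\alpha\lambda.
$$

The functional $\Phi$ is a continuous cubic polynomial, so $\Phi'''$ is a fixed bounded trilinear form. For $s\in\mathbf L^2(\Omega)$, define

$$
M(s)=\gamma\max(0,s-b)+\gamma\min(0,s-a),\qquad\Theta(s)=\chi_{\{s\notin[a,b]\}}.
$$

The relation $\lambda=\alpha u+\varepsilon\mu$ means precisely that $Sx=\varepsilon u+y+\mu/\gamma$. Hence, with $x^*=(y^*,\lambda^*)$ and $s^*=Sx^*$, the state equation and (3.1)-(3.3) read

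$$
\Phi'(x^*)z+(\mu^*,Sz)=0\quad\text{for all }z\in X,\qquad\mu^*=M(s^*).\tag{5.3}
$$

Here $z=(0,\phi)$ gives the state equation and $z=(\phi,0)$ gives the adjoint equation. Note that $\mathcal A^*=\{s^*\notin[a,b]\}$.

In the same way, let $x^n=(y^n,\lambda^n)$, $s^n=Sx^n$ and $\theta^n=\Theta(s^n)$. Then $\mathcal A_b^n=\{s^n>b\}$ and $\mathcal A_a^n=\{s^n<a\}$, and (5.1)-(5.2) read

$$
\Phi'(x^n)z+\Phi''(x^n)[x-x^n,z]+(\mu,Sz)=0\quad\text{for all }z\in X,\qquad\mu=M(s^n)+\gamma\theta^n(Sx-s^n).\tag{5.4}
$$

For an indicator function $\theta$, define the symmetric operator $T(x,\theta):X\to X'$ by

$$
\langle T(x,\theta)e,z\rangle=\Phi''(x)[e,z]+\gamma(\theta Se,Sz),
$$

and put $R(s)=M(s)-M(s^*)-\gamma\Theta(s)(s-s^*)$. With $e^n=x^n-x^*$, Taylor's formula is exact:

$$
\Phi'(x^*)=\Phi'(x^n)-\Phi''(x^n)e^n+\tfrac12\Phi'''[e^n,e^n,\cdot].
$$

Subtracting (5.3) from (5.4), we find that step 2 is equivalent to finding $e^{n+1}\in X$ such that

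$$
\langle T(x^n,\theta^n)e^{n+1},z\rangle=\tfrac12\Phi'''[e^n,e^n,z]-(R(s^n),Sz)\quad\text{for all }z\in X,\tag{5.5}
$$

and then setting

$$
\mu^{n+1}-\mu^*=\gamma\theta^nSe^{n+1}+R(s^n).\tag{5.6}
$$

Two lemmas are needed. The first shows that the nonsmoothness acts only on a set of small measure. It contains the known Newton differentiability of the max function [6, 11, 13].

**Lemma 5.2.** *There is a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ and the following property. For every $s\in\mathbf L^2(\Omega)$ there is a measurable set $B$ with*

$$
|B|\le\omega(\|s-s^*\|),\qquad\Theta(s)=1\ \text{ on }\mathcal A^*\setminus B,\qquad|R(s)|\le\gamma\chi_B|s-s^*|.
$$

*Proof.* At each point, let $\rho$ be the smallest positive number among $|s^*-a|$, $|s^*-b|$ and $1$. Put $B=\{|s-s^*|\ge\rho\}$ and $t=\|s-s^*\|$. Chebyshev's inequality gives

$$
|B|\le|\{\rho\le\sqrt t\}|+|\{|s-s^*|>\sqrt t\}|\le|\{\rho\le\sqrt t\}|+t=:\omega(t).
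$$

Since $\rho>0$ everywhere and $\Omega$ is bounded, $\omega(t)\to0$.

At a point outside $B$, either $s=s^*$, or the segment from $s^*$ (excluded) to $s$ (included) contains neither $a$ nor $b$. In the second case, $M$ is affine on this segment with slope $\gamma\Theta(s)$. In both cases $R(s)=0$, and $s^*\notin[a,b]$ implies $s\notin[a,b]$.

On $B$, the bound for $R(s)$ holds because $\gamma\Theta(s)$ and all difference quotients of $M$ lie in $[0,\gamma]$. □

The second lemma is the heart of the proof.

**Lemma 5.3.** *Let (2.3) and (4.1) hold. There is $\kappa>0$ such that, for every indicator function $\theta\ge\chi_{\mathcal A^*}$, the operator $T(x^*,\theta)$ is invertible and $\|T(x^*,\theta)^{-1}\|\le\kappa$.*

*Proof.* Let $e=(w,\eta)\in X$ and $f=(f_1,f_2)=T(x^*,\theta)e$. Put $m=\gamma\theta Se$ and $h=(\eta-\varepsilon m)/\alpha$. Then

$$
\varepsilon h+w=(1-\theta)Se,
$$

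so $\varepsilon h+w$ vanishes on $\mathcal A^*$ and is orthogonal to $m$. We write out the two components of $T(x^*,\theta)e=f$ and add $(\alpha h+\varepsilon m-\eta,k)=0$ to the first. For all $(\phi,k)\in V\times\mathbf L^2(\Omega)$, this gives

$$
\mathcal L''[(w,h),(\phi,k)]+\big(\ell(\phi,\eta)-(k,\eta)\big)+(m,\varepsilon k+\phi)=\langle f_1,\phi\rangle,\tag{5.7}
$$

$$
\ell(w,\phi)-(h,\phi)=\langle f_2,\phi\rangle.\tag{5.8}
$$

*First test pair.* Let $w_0\in V$ solve $\ell_\varepsilon(w_0,\cdot)=f_2$, and put $h_0=-w_0/\varepsilon$. Then $(w_0,h_0)$ also solves (5.8), and $\|w_0\|_V+\|h_0\|\le C\|f\|_{X'}$. Take $(\phi,k)=(w-w_0,h-h_0)$. This pair satisfies $\ell(\phi,\cdot)=(k,\cdot)$ and $\varepsilon k+\phi=\varepsilon h+w$. It therefore belongs to $Z$, obeys $\|\phi\|_V\le C\|k\|$, and makes the second and third terms of (5.7) vanish. By (4.1),

$$
\delta\|k\|^2\le\mathcal L''(\phi,k)^2=\langle f_1,\phi\rangle-\mathcal L''[(w_0,h_0),(\phi,k)]\le C\|f\|_{X'}\|k\|.
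$$

Hence $\|w\|_V+\|h\|\le C\|f\|_{X'}$.

*Second test pair.* For $(\phi,k)=(\eta,-\eta/\varepsilon)$, the third term of (5.7) vanishes again, and

$$
\ell_\varepsilon(\eta,\eta)=\langle f_1,\eta\rangle-\mathcal L''[(w,h),(\eta,-\eta/\varepsilon)]\le C\|f\|_{X'}\|\eta\|_V.
$$

Hence $\|\eta\|_V\le C\|f\|_{X'}$.

We have shown that $\|e\|_1\le\kappa\|T(x^*,\theta)e\|_{X'}$, with $\kappa$ independent of $\theta$. So the operator is injective and has closed range. By symmetry, any $z\in X$ that annihilates the range lies in the kernel and is therefore zero. Thus the operator is onto. □

**Theorem 5.4.** *Let $(y^*,u^*)$ be a stationary pair that satisfies (2.3) and (4.1). There is $r>0$ such that, if $\|(y^0-y^*,\lambda^0-\lambda^*)\|_1\le r$, every step of Algorithm 5.1 has a unique solution and $(y^n,v^n,\lambda^n,\mu^n)$ converges superlinearly to $(y^*,v^*,\lambda^*,\mu^*)$ in $\mathbf H^1(\Omega)\times\mathbf L^2(\Omega)\times V\times\mathbf L^2(\Omega)$. Moreover, the error*

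$$
E_n=\|y^n-y^*\|_{\mathbf H^1}+\|\lambda^n-\lambda^*\|_V+\|u^n-u^*\|+\|v^n-v^*\|+\|\mu^n-\mu^*\|
$$

*satisfies, for every $p>2$ and $n\ge0$,*

$$
E_{n+1}\le C\left(\|y^n-y^*\|_{\mathbf H^1}^2+\|\lambda^n-\lambda^*\|_V^2\right)+o\left(\|(y^n-y^*,\lambda^n-\lambda^*)\|_{\mathbf L^p\times\mathbf L^p}\right).\tag{5.9}
$$

*The function $o(\cdot)$ is independent of $n$ and of the initial guess.*

*Proof.* Suppose that $\|e^n\|_1\le r$. Let $B$ be the set given by Lemma 5.2 for $s=s^n$, so that $|B|\le\omega(\|Se^n\|)$. The function $\theta=\max(\theta^n,\chi_{\mathcal A^*})$ is admissible in Lemma 5.3 and differs from $\theta^n$ only on $B$. Hölder's inequality gives

$$
|((\theta-\theta^n)Se,Sz)|\le|B|^{1/2}\|Se\|_{\mathbf L^4}\|Sz\|_{\mathbf L^4}.
$$

Since $\Phi''(x^n)-\Phi''(x^*)=\Phi'''[e^n,\cdot,\cdot]$, it follows that

$$
\|T(x^n,\theta^n)-T(x^*,\theta)\|\le C\left(r+\omega(Cr)^{1/2}\right)\le\frac1{2\kappa}
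$$

for small $r$. By the Neumann series, $T(x^n,\theta^n)$ has an inverse of norm at most $2\kappa$. Thus (5.5) is uniquely solvable, and $\|e^{n+1}\|_1\le C(\|e^n\|_1^2+\|R(s^n)\|)$.

By (5.6), the same bound holds for $\|\mu^{n+1}-\mu^*\|$. It then holds for $E_{n+1}$, because $u$ and $v$ are linear functions of $(y,\lambda,\mu)$. Estimating $R(s^n)$ by Lemma 5.2 and Hölder's inequality, we obtain

$$
E_{n+1}\le C\|e^n\|_1^2+C\,\omega(\|Se^n\|)^{\frac12-\frac1p}\,\|Se^n\|_{\mathbf L^p},
$$

which implies (5.9). For $p=4$, Sobolev's inequality turns this into

$$
E_{n+1}\le C\left(\|e^n\|_1+\omega(C\|e^n\|_1)^{1/4}\right)\|e^n\|_1.\tag{5.10}
$$

Since $\|e^{n+1}\|_1\le CE_{n+1}$, a further reduction of $r$ gives $\|e^{n+1}\|_1\le\frac12\|e^n\|_1$. By induction, all iterates exist and $e^n\to0$. Now (5.10) yields $E_{n+1}=o(\|e^n\|_1)$, which is the asserted superlinear convergence. □

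**Remark 5.5.** Theorem 5.4 contains [4, Theorem 5.5] together with its error estimate. This follows from Remark 2.1, the comment after (4.1), and the equivalence of $\|\cdot\|_V$ and $\|\cdot\|_{\mathbf H^1}$ on $V$. The solvability argument of [4] asks that the current inactive set avoid $\{|\mu^*|\ge\tau\}$. Such a pointwise statement is delicate, since $V$ does not embed in $\mathbf L^\infty(\Omega)$. Here the inactive set need only meet $\mathcal A^*$ in a set of small measure.

**Remark 5.6.** The initialization in [4] sets $\mu^0=0$ and does not specify $\lambda^0$. The relation $\lambda^0=\alpha u^0+\varepsilon\mu^0$ is the one satisfied by all later iterates, and the remainder estimate in [4] uses it.

Some link of this kind is necessary. Take $(y^0,\lambda^0)=(y^*,\lambda^*)$, $\mu^0=0$ and $u^0=(b+1-y^0)/\varepsilon$. Then $\mathcal A_b^0$ is the whole domain and $v^1=b$, whereas (5.9) would force $v^1=v^*$.

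For convergence, it suffices that $e^0$ be small and that $\alpha u^0+\varepsilon\mu^0$ be close to $\lambda^*$ in $\mathbf L^2(\Omega)$. Indeed, (5.4)-(5.6) remain valid for $n=0$ with $s^0=v^0+\mu^0/\gamma$, which is then close to $s^*$. The proof above gives $\|e^1\|_1\le C(\|e^0\|_1^2+\|s^0-s^*\|)$, and Theorem 5.4 applies from $n=1$ on.

## References

[1] J. F. Bonnans: Second-order analysis for control constrained optimal control problems of semilinear elliptic systems, *Appl. Math. Optim.*, Vol. 38, 303-325, 1998.

[2] F. Brezzi: On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, *RAIRO Anal. Numér.*, Vol. 8, 129-151, 1974.

[3] E. Casas and F. Tröltzsch: Second order analysis for optimal control problems: improving results expected from abstract theory, *SIAM J. Optim.*, Vol. 22, 261-279, 2012.

[4] J. C. de los Reyes and F. Tröltzsch: Optimal control of the stationary Navier-Stokes equations with mixed control-state constraints, *SIAM J. Control Optim.*, Vol. 46, 604-629, 2007. Statements and numbering refer to the authors' preprint.

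[5] J. C. de los Reyes and K. Kunisch: A semi-smooth Newton method for regularized state-constrained optimal control of the Navier-Stokes equations, *Computing*, Vol. 78, 287-309, 2006.

[6] M. Hintermüller, K. Ito and K. Kunisch: The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.*, Vol. 13, 865-888, 2003.

[7] M. Hintermüller, F. Tröltzsch and I. Yousept: Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems, *Numer. Math.*, Vol. 108, 571-603, 2008.

[8] M. Hinze and M. Vierling: The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization, *Hamburger Beiträge zur Angewandten Mathematik*, Nr. 2009-15, revised 2012.

[9] C. Meyer, A. Rösch and F. Tröltzsch: Optimal control of PDEs with regularized pointwise state constraints, *Comput. Optim. Appl.*, Vol. 33, 209-228, 2006.

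[10] C. Meyer and F. Tröltzsch: On an elliptic optimal control problem with pointwise mixed control-state constraints, *Recent Advances in Optimization*, Lecture Notes in Economics and Mathematical Systems, Vol. 563, 187-204, Springer, 2006.

[11] A. Schiela: A simplified approach to semismooth Newton methods in function space, *SIAM J. Optim.*, Vol. 19, 1417-1432, 2008.

[12] R. Temam: *Navier-Stokes Equations: Theory and Numerical Analysis*, North-Holland, 1979.

[13] M. Ulbrich: *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, 2011.

[14] D. Wachsmuth: A globalized inexact semismooth Newton method for strongly convex optimal control problems, *J. Nonsmooth Anal. Optim.*, Vol. 6, 15574, 2026.
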